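# Optimal Order of Convergence of SGD with Analytic Right-Multiplicative Step Size for Matrix Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Radhakrishnan, Belkin and Uhler showed that single-example stochastic gradient descent (SGD) with step size $W^TW$ inverts an $n\times n$ matrix with local order two per epoch, and asked whether other step sizes do better. We answer this for history-free, right-multiplicative step sizes that are chosen in advance, analytic in the weights, polynomial in the current example, and locally bounded uniformly in time. If the degree in the example is at most $m$, then for almost every matrix and initialization, no sequence of examples gives order above $m+2$ per epoch. In particular, quadratic convergence is optimal for $m=0$. An explicit division-free step size attains order $m+2$ locally, with or without replacement. In contrast, under uniform sampling with replacement, $W^TW$ has order exactly $2^{1/(1+1/2+\dots+1/n)}$, almost surely and for almost every initialization near the solution.

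## 1 Introduction

Most guarantees for stochastic first order methods are linear or sub-linear. Radhakrishnan et al. (2021) found an exception. On the loss $\frac12\|I-WX\|_F^2$, multiplying each stochastic gradient on the right by $W^TW$ gives local quadratic convergence per epoch. They left open whether a tractable step size can reach a higher order. In this work, we find the best possible order for a broad class of right-multiplicative step sizes. It is governed by how the step size depends on the current example, as the scalar case suggests.

**Example (Number Inversion).** The update $w'=w+\gamma(w,x)\,x(1-wx)$ satisfies
$$1-w'x=(1-wx)\bigl(1-x^2\gamma(w,x)\bigr).$$
For $\gamma=w^2$, the second factor has a simple zero at $x=1/w$, and convergence is quadratic. No function $\gamma(w)$ can make this a double zero in $x$. For $\gamma=w^2(3-2wx)$, the factor is $(1-wx)^2(1+2wx)$, and convergence is cubic.

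For matrices, an epoch composes $n$ nonlinear maps, each of which changes every weight. Counting degrees therefore leaves room for an order that is exponential in $n$. One could also try to cancel errors across epochs by varying the step size or reordering the examples. We show that, within our class and outside a set of measure zero, none of this improves on the scalar example.

The paper is organized as follows. Section 2 reviews earlier work. Section 3 introduces an invariant family of rank-one residuals and applies it to full batch gradient descent. Section 4 contains the main result, a lower bound on the error of SGD, and Section 5 gives a matching step size. Section 6 finds the exact order of the step size $W^TW$ under sampling with replacement. Section 7 lists open questions.

## 2 Related Work

The closest work is Radhakrishnan et al. (2021). Besides their quadratic upper bounds, they prove that gradient descent with a step size polynomial in $W^TW$ has order at most one when the solution lacks full column rank. That result does not apply to inversion. We know of no earlier limit on the order of their scheme for inversion with general step sizes.

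The iteration of Schulz (1933) and its higher order variants (Altman, 1960) use the whole matrix at each step. Gower and Richtárik (2016) and Gower et al. (2018) give randomized inversion methods with linear rates. Incremental Newton and quasi-Newton methods converge superlinearly by storing curvature information (Rodomanov and Kropotov, 2016; Mokhtari et al., 2018). Gu (2026) obtains doubly exponential convergence on quadratics from scalar step sizes built from past gradients. The methods we study store only the weights.

Maximal order theorems are classical for scalar root finding (Brent et al., 1973; Kung and Traub, 1974). They exploit the fact that finitely many evaluations do not determine the function. Here one pass reveals $X$ completely, so a different argument is needed.

Our argument uses a capacity defined through Kolmogorov widths of holomorphic functions. The link between such widths and Bedford–Taylor capacity is due to Zakharyuta and Nivoche; see Bandtlow and Nivoche (2019). We prove the properties we need directly. We also use Weierstrass division and a standard sublevel set estimate, of which stronger forms appear in Brudnyi (1999) and Nazarov et al. (2001).

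## 3 A Lower Bound for Gradient Descent

Let $X\in\mathbb R^{n\times n}$ be invertible, let $W^*=X^{-1}$, and call $E=I-WX$ the residual. We write $X_i$, $E_i$ and $e_i$ for the $i$th columns of $X$, $E$ and $I$. The norm $\|\cdot\|$ is the largest modulus of an entry. Transposes involve no complex conjugation.

With a right-multiplicative step size, both gradient descent and SGD multiply $E$ on the right by a matrix. Hence, for each fixed vector $u$, residuals of the form $E=uz^T$ keep that form. This already limits the full batch method (proof in Appendix A).

**Proposition 1.** *Let $\gamma_1,\dots,\gamma_M$ be continuous functions from an open set of real invertible matrices to $\mathbb R^{n\times n}$. For $W^*$ in an open dense subset and almost every $u\in\mathbb R^n$, there is $c>0$ with the following property. Each update $W'=W+(I-WX)X^T\gamma_k(W)$ sends every real residual $E=uz^T$ with $\|E\|\le c$ to a residual $E'=uz'^T$ with $\|E'\|\ge c\|E\|^2$.*

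Thus switching among these step sizes cannot guarantee a local order above two. For SGD, such a one-step estimate would only bound the order by $2^n$ per epoch. The next section removes this exponential gap.

## 4 A Lower Bound for SGD

Fix a finite nonempty set $D\subset\{0,1,2,\dots\}$ and an open set $\mathcal O\subset\mathbb C^{n\times n}$, and put
$$q=|D|+1.$$
A *step size of type $D$* is a function
$$\gamma(W,x)=\sum_{|\alpha|\in D}x^\alpha\gamma_\alpha(W),$$
where $\alpha$ ranges over multi-indices and each $\gamma_\alpha:\mathcal O\to\mathbb C^{n\times n}$ is holomorphic and real at real $W$. Degree at most $m$ in the example corresponds to $D=\{0,\dots,m\}$ and $q=m+2$. The step size $W^TW$ has type $\{0\}$.

A *schedule of type $D$* assigns such a step size $\gamma_{t,i}$ to each time $t$ and index $i$. Its coefficients must be bounded on compact subsets of $\mathcal O$, uniformly in $t$. A *run* is a sequence of real matrices in $\mathcal O$ satisfying
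$$W^{(t+1)}=W^{(t)}+(e_i-W^{(t)}X_i)X_i^T\,\gamma_{t,i}(W^{(t)},X_i),\qquad i=i_t, \tag{1}$$
for some indices $i_0,i_1,\dots$. If the run converges to $W^*$, its *order per epoch* is
$$\liminf_{t\to\infty}\Bigl(\log\frac1{\|E^{(t)}\|}\Bigr)^{n/t}.$$
This is the usual R-order, measured in blocks of $n$ steps. It is infinite if the run reaches $W^*$ exactly.

**Theorem 1.** *Fix a schedule of type $D$. For Lebesgue almost every real pair $(X,W^{(0)})$ with $X^{-1},W^{(0)}\in\mathcal O$, every run from $W^{(0)}$ that converges to $X^{-1}$ has order at most $|D|+1$ per epoch.*

The proof is in Appendix B. Its main ingredient is the following worst-case estimate on exponentially small neighborhoods of the solution (proof in Appendix C).

**Proposition 2.** *Fix a schedule of type $D$ and a closed cube $Q$ of real invertible matrices whose inverses lie in $\mathcal O$. There are constants $\Lambda,C\ge1$ such that the following holds for all large $T$, with $r_T=(e\Lambda)^{-T}/20$ and a compact set $Q_T\subset Q$ satisfying $\operatorname{vol}(Q\setminus Q_T)\le C/T$.*

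*For every $X\in Q_T$, every $0\le\ell<T$ and all indices $i_\ell,\dots,i_{T-1}$, the map $\mathcal H:E^{(\ell)}\mapsto E^{(T)}$ is holomorphic and bounded by $1$ on the complex matrices with $\|E\|<20r_T$, and*
$$\max_{\|E\|\le r_T}\|\mathcal H(E)\|\ge\exp\bigl(-T^Cq^{T/n}\bigr).$$

**Intuition for the Bound.** On residuals $uz^T$, one step is a map of $z\in\mathbb C^n$. For generic $X$ and $u$, it is at most $q$-to-one near the origin, so $T$ steps are at most $q^T$-to-one. A map of $\mathbb C^n$ with an isolated zero of order $k$ has local degree at least $k^n$. Hence $k\le q^{T/n}$. The proof turns this statement about Taylor expansions into one about actual iterates.

**Remarks.** One null set serves all index sequences. The bound therefore covers reshuffling, independent sampling, greedy selection, and even an ordering chosen with knowledge of $X^{-1}$. The schedule itself must be fixed independently of $X$. Subject to this, no degree in $W$, however high, raises the order.

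## 5 A Step Size of Optimal Order

Define
$$\varphi_D(a)=\sum_{k\in D}a^k\prod_{l\in D\setminus\{k\}}\frac{l+2}{l-k},\qquad \gamma_i(W,x)=\varphi_D(e_i^TWx)\,W^Te_ie_i^TW. \tag{2}$$
This step size has type $D$. For instance, $\varphi_{\{0\}}=1$ and $\varphi_{\{0,1\}}(a)=3-2a$. Let $N(t)$ be the smallest number of times that any example is used in the first $t$ steps.

**Theorem 2.** *There is $\varepsilon_D>0$ such that, if $\|E^{(0)}\|\le\varepsilon_D/n$, then SGD with step size (2) satisfies*
$$\|E^{(t)}\|\le\exp\bigl(-q^{N(t)}\bigr)$$
*for every index sequence. Its order is thus at least $|D|+1$ when each epoch is a permutation of the examples, and almost surely under uniform sampling with replacement.*

The proof is in Appendix D. Together, Theorems 1 and 2 show that the optimal order for type $D$ is exactly $|D|+1$. Each step costs one matrix-vector product, one rank-one update and one evaluation of a scalar polynomial.

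**Remarks.** Neither polynomial dependence on the example nor the words "almost every" can be dropped from Theorem 1. Replacing $\varphi_D(a)$ by $a^{-2}$ turns (2) into Gauss–Jordan pivoting, which near the solution terminates in one pass. Indeed, (2) is that classical method with its division replaced by a polynomial, in the manner of higher order Schulz iterations. Also, (2) itself terminates in one pass if $E^{(0)}$ is strictly upper triangular. Both facts follow from equation (6) in Appendix D.

## 6 What Is the Order under Sampling with Replacement?

We now return to $\gamma=W^TW$. Divide the index sequence into consecutive *rounds*, ending each round as soon as it contains every example. Let $R(t)$ be the number of rounds completed in the first $t$ steps, and let $H_n=\sum_{k=1}^n1/k$.

**Theorem 3.** *Let $X$ be invertible, let $\gamma=W^TW$, and put $r=1/(120n(n+2))$. Fix an index sequence that uses every example infinitely often. For almost every initialization with $\|E^{(0)}\|\le r$,*
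$$\log_2\log\frac1{\|E^{(t)}\|}=R(t)+O(\log R(t))\qquad(t\to\infty).$$
*Under uniform sampling with replacement, for almost every such initialization, the order per epoch is almost surely $2^{1/H_n}$.*

The proof is in Appendix E.

**Remarks.** Radhakrishnan et al. (2021) state that the linear error term survives unless the examples are used equally often. In fact, it vanishes once each example has been used. Independent sampling is therefore superlinear, but with order only about $1.097$ at $n=1000$, the size of their experiment on this question. The loss arises because $W^TW$ spreads the squared error of a long-neglected example over all columns of the residual. The step size $W^Te_ie_i^TW$ avoids this and keeps order two.

## 7 Discussion

We showed that schedules of type $D$ have optimal order $|D|+1$ per epoch for almost every matrix and initialization. Among schedules of type $\{0\}$, the step size $W^TW$ is optimal under reshuffling. For $n\ge2$, it is suboptimal under independent sampling.

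Our bounds do not cover mini-batches of intermediate size. They also do not cover step sizes that multiply the gradient on both sides, since these need not preserve the residuals $uz^T$. It remains open whether either can exceed order two per epoch with a step size that depends only on the weights and on time.

## A Proof of Proposition 1

It suffices to treat one function $\gamma$. Put $G(W)=W^{-T}\gamma(W)W^{-1}$. The rank of $I-G(W)$ is lower semicontinuous and takes finitely many values, so it is locally constant on an open dense set. Take $W^*$ in this set. Let $\mathcal L$ and $\mathcal R$ be the left and right kernels of $I-G(W^*)$.

Since $X=W^{-1}(I-E)$, the update reads $E'=E-E(I-E)^TG(I-E)$. For $E=uz^T$, with $|\cdot|$ the Euclidean norm, this gives
$$z'^T=z^T(I-G)+|z|^2u^TG+(z^TGu)z^T+O(|z|^3). \tag{3}$$

Suppose the conclusion fails for some $u\ne0$. Then there are nonzero $z_k\to0$ with $|z_k'|=o(|z_k|^2)$ and $z_k/|z_k|\to v$. Dividing (3) by $|z_k|$ shows that $v\in\mathcal L$.

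By constancy of the rank, each $b\in\mathcal R$ is a limit of vectors $b_k\in\ker(I-G(W_k))$, where $W_k=(I-uz_k^T)W^*$. Multiply (3) by $b_k/|z_k|^2$ and pass to the limit:
$$u^Tb+(v^Tu)(v^Tb)=0\qquad\text{for all }b\in\mathcal R.$$

If $\mathcal R\cap\mathcal L^\perp$ contains a nonzero vector, this confines $u$ to a fixed hyperplane. Otherwise $\mathbb R^n=\mathcal L\oplus\mathcal R^\perp$. Let $B$ be the corresponding projection onto $\mathcal L$. Then $Bu=-(v^Tu)v$, and so $|Bu|^2+u^TBu=0$. This polynomial in $u$ is nonzero, because it equals $2$ at $v$. In both cases $u$ lies in a null set. ∎

## B Proof of Theorem 1

In Appendices B and C, the letters $c,C$ denote positive constants that may change from line to line. They do not depend on the time, the indices, or the point in the compact parameter set under consideration.

Let $\mathcal G$ be the closure of $\{\gamma_{t,i}\}$ under locally uniform convergence of the coefficients. By Montel's theorem, $\mathcal G$ is compact. All its elements have type $D$.

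We use Cartan's estimate in the following form (Levin, 1964, Chapter I, Theorem 11). Let $f$ be holomorphic with $|f|\le1$ on $|\zeta|\le2eR$, and let $|f(0)|\ge e^{-L}$ with $L>0$. Then, for every $\lambda>0$, we have $|f|>e^{-\lambda L}$ on $|\zeta|\le R$, outside discs of total radius at most $Ce^{-\lambda}R$. Here $C$ is absolute.

**Lemma 1.**

*(a) Let $f$ be holomorphic with $|f|\le1$ on $\{z\in\mathbb C^d:\|z\|<20r\}$. Suppose $|f(z_0)|\ge e^{-L}$ for some $\|z_0\|\le r$ and $L>0$. Then, with constants depending only on $d$,*
$$\operatorname{vol}\{x\in[-r,r]^d:|f(x)|\le e^{-\lambda L}\}\le Ce^{-c\lambda}r^d\qquad(\lambda>0).$$

*(b) Consider a compact family of holomorphic maps $f:V\to\mathbb C^k$ on an open set $V\subset\mathbb C^d$, none of which vanishes on a nonempty open set. For compact $A\subset V\cap\mathbb R^d$, we have $\operatorname{vol}\{x\in A:\|f(x)\|\le\sigma\}\le C\sigma^c$, uniformly in $f$ and $\sigma>0$.*

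*Proof.* (a) Apply Cartan's estimate to one coordinate at a time, with $R=2r$ and a large absolute value of its parameter. This moves $z_0$ to a real point $x_0\in[-r,r]^d$ with $|f(x_0)|\ge e^{-CL}$. Next apply it, again with $R=2r$, to $\zeta\mapsto f(x_0+\zeta v)$ for each real $v$ with $\|v\|=1$. The sublevel set meets each such ray in length at most $Ce^{-c\lambda}r$. Integrate in polar coordinates about $x_0$.

(b) Cover $A$ by finitely many cubes whose concentric polydiscs of twenty times the radius are relatively compact in $V$. By compactness of the family, $\|f\|$ is uniformly bounded above on the large polydiscs. Likewise, its maximum on each small closed polydisc is uniformly bounded below. Normalize and apply (a) to a component attaining that maximum. ∎

Fix a cube $Q$ as in Proposition 2 and a compact set $\mathcal K\subset\mathcal O\cap\mathbb R^{n\times n}$. For $\gamma\in\mathcal G$ and an index $i$, let $\Gamma(X,W)=(X,W')$, where $W'$ is given by (1).

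**Lemma 2.** *There is $a\in(0,1)$ such that, for all $\gamma\in\mathcal G$, all $i$ and all Borel sets $S$,*
$$\operatorname{vol}\bigl(\Gamma^{-1}(S)\cap(Q\times\mathcal K)\bigr)\le C\operatorname{vol}(S)^a.$$

*Proof.* The Jacobian determinant $J$ of $\Gamma$ is holomorphic on $\mathbb C^{n\times n}\times\mathcal O$ and equals $1$ when $X=0$. Hence it vanishes on no open set. By Lemma 1(b), the part of $Q\times\mathcal K$ where $|J|\le\sigma$ has volume at most $C\sigma^c$.

The first two derivatives of $\Gamma$ are uniformly bounded near $Q\times\mathcal K$. Let $\sigma\le1$. Where $|J|>\sigma$, the inverse derivative has norm at most $C/\sigma$. So this part is covered by $C\sigma^{-2n^2}$ cubes of side $c\sigma$, on each of which $\Gamma$ is injective and $|J|\ge\sigma/2$. By change of variables, the volume in question is at most
$$C\sigma^c+C\sigma^{-2n^2-1}\operatorname{vol}(S).$$
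If $0<\operatorname{vol}(S)\le1$, take $\sigma=\operatorname{vol}(S)^{1/(2n^2+2)}$. If $S$ is null, let $\sigma\to0$. The remaining case holds because $Q\times\mathcal K$ is bounded. ∎

*Proof of Theorem 1.* Fix $p>q$ and an integer $t_0$. Let $\mathcal B$ be the set of $(X,W^{(0)})\in Q\times\mathcal K$ admitting a run that stays in $\mathcal K$ and satisfies
$$\|E^{(t)}\|\le\exp(-p^{t/n})\qquad\text{for all }t\ge t_0.$$
The pairs violating the theorem are covered by countably many such sets: take rational $p$, rational cubes, and $\mathcal K$ from a compact exhaustion. It therefore suffices to show that $\mathcal B$ is null.

For large $T$, let $\ell\ge t_0$ be the least integer with $\exp(-p^{\ell/n})\le r_T$. Then $\ell=O(\log T)$. Let $S_T$ be the set of real pairs $(X,(I-E)X^{-1})$ such that $X\in Q_T$, $\|E\|\le r_T$, and
$$\|\mathcal H(E)\|\le\exp(-p^{T/n})$$
for some choice of $i_\ell,\dots,i_{T-1}$.

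For fixed $X$ and indices, Proposition 2 lets us apply Lemma 1(a) to an entry of $\mathcal H$, with $L=T^Cq^{T/n}$ and $\lambda=p^{T/n}/L$. Sum over the at most $n^T$ index sequences and integrate over $X$. The map $E\mapsto(I-E)X^{-1}$ has bounded Jacobian, so
$$\operatorname{vol}(S_T)\le Cn^T\exp\bigl(-cT^{-C}(p/q)^{T/n}\bigr)\le\exp(-e^{cT}).$$

If $(X,W^{(0)})\in\mathcal B$ and $X\in Q_T$, then $(X,W^{(\ell)})\in S_T$. Pull $S_T$ back through the first $\ell$ steps, allowing all $n$ indices at each step. By Lemma 2, each pullback takes a volume $v$ to at most $nCv^a$. Since $a^\ell\ge T^{-C}$, the outer measure of $\mathcal B$ is at most
$$\frac CT+(nC)^{1/(1-a)}\operatorname{vol}(S_T)^{a^\ell}\le\frac CT+C\exp\bigl(-T^{-C}e^{cT}\bigr).$$
This tends to zero as $T\to\infty$. ∎

## C Proof of Proposition 2

### C.1 One step on rank-one residuals

Choose a bounded convex open neighborhood $V_1\subset\mathbb C^{n\times n}$ of $Q$ whose closure consists of invertible matrices with inverses in $\mathcal O$. Put $V=V_1\times\{u\in\mathbb C^n:\|u\|<2\}$.

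Let $\gamma\in\mathcal G$, let $i$ be an index, and let $(X,u)\in V$. Update (1) is equivalent to
$$E'=E-E_iX_i^T\gamma(W,X_i)X. \tag{4}$$
It sends $uz^T$ to $uF(z)^T$, where
$$F_j(z)=z_j-z_i\,X_i^T\gamma\bigl((I-uz^T)X^{-1},X_i\bigr)X_j.$$

Introduce the coordinates $s=z_i$ and $y=(F_j(z))_{j\ne i}$. The map $z\mapsto(s,y)$ fixes the origin, has Jacobian determinant $\pm1$ there, and is uniformly bounded on a fixed polydisc. By the inverse function theorem, it has a holomorphic inverse $Z(s,y)$ on a polydisc of fixed radius $2\rho_0\le1$. We may assume that $\|Z\|\le1$, that $\|F\circ Z\|\le C$, and that the image of $Z$ contains a fixed neighborhood of the origin. The inverse depends holomorphically on $(X,u)$ and continuously on $\gamma$.

Put $\psi(s,y)=F_i(Z(s,y))$. In these coordinates, the step is $(s,y)\mapsto(\psi(s,y),y)$. Write
$$\psi(s,0)=\sum_{k\ge1}\psi_ks^k,\qquad \kappa_{\gamma,i}(X,u)=\max_{1\le k\le q}|\psi_k|.$$

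**Lemma 3.** *Uniformly in $\gamma\in\mathcal G$ and $i$,*
$$\operatorname{vol}\{(X,u)\in Q\times[\tfrac12,1]^n:\kappa_{\gamma,i}(X,u)\le\sigma\}\le C\sigma^c.$$

*Proof.* The maps $(X,u)\mapsto(\psi_1,\dots,\psi_q)$ form a compact holomorphic family on the connected set $V$. By Lemma 1(b), it suffices to show that none of them is identically zero.

Take $u=e_i$ and put $W_s=(I-e_iZ(s,0)^T)X^{-1}$. Then $W_sX_i=(1-s)e_i$, so $X_i=(1-s)W_s^{-1}e_i$ for small $s$. Substituting this into $F_i$ gives
$$\psi(s,0)=s\,h(W_s,s),\qquad h(W,s)=1-\sum_{k\in D}a_k(W)(1-s)^{k+2}.$$
Here $a_k(W)=\sum_{|\alpha|=k}v^\alpha\,v^T\gamma_\alpha(W)v$ with $v=W^{-1}e_i$. In particular, the function $h$ does not involve $X$.

For each $W$, the function $h(W,\cdot)$ is a nonzero polynomial in $\xi=1-s$ with at most $q$ monomials. Such a polynomial cannot vanish to order $q$ at $\xi=1$. Indeed, applying $(\xi\,d/d\xi)^j$ for $0\le j<q$ would give an invertible homogeneous Vandermonde system for its coefficients.

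Write $h(W,s)=\sum_jb_j(W)s^j$. Let $j$ be the least index for which $b_j$ is not identically zero on the open set $\{X^{-1}:X\in V_1\}$. Then $j\le q-1$. Choose $X\in V_1$ with $b_j(X^{-1})\ne0$. We obtain $\psi(s,0)=b_j(X^{-1})s^{j+1}+O(s^{j+2})$, so $\psi_{j+1}\ne0$. ∎

The next lemma is a quantitative form of Weierstrass division.

**Lemma 4.** *Suppose $\kappa_{\gamma,i}(X,u)\ge\sigma$ with $0<\sigma\le1$, and put $\rho=c\sigma^{q+1}$ for a sufficiently small constant $c$. For every multi-index $\alpha$, there are holomorphic functions $f_0,\dots,f_{q-1}$ on $\{\|w\|<\rho\}$ such that*
$$z^\alpha=\sum_{k=0}^{q-1}z_i^kf_k(F(z))\qquad\text{whenever }\|z\|,\|F(z)\|<\rho. \tag{5}$$
*They satisfy $|f_k|\le C$, with $C$ independent of $\alpha$ and $\sigma$.*

*Proof.* Let $P(s)=\sum_{k\le q}\psi_ks^k$, so that $|\psi(s,0)-P(s)|\le C|s|^{q+1}$ for $|s|\le\rho_0$. Let $\varepsilon\le\rho_0/2$ be a small constant. Since $P$ has at most $q$ roots, some $\tau\in[\varepsilon\sigma/2,\varepsilon\sigma]$ is at distance at least $\tau/(4q+4)$ from the modulus of every root.

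On the circle $|s|=\tau$, the modulus of each linear factor of $P$ varies by a factor of at most $8q+9$. Cauchy's inequality gives $\max_{|s|=\tau}|P|\ge\sigma\tau^q$. Hence
$$\min_{|s|=\tau}|P(s)|\ge(8q+9)^{-q}\sigma\tau^q.$$

For $\|w\|<\rho$, put $y=(w_j)_{j\ne i}$. On the same circle,
$$|\psi(s,y)-w_i-P(s)|\le C\varepsilon\sigma\tau^q+C\rho<|P(s)|,$$
provided that first $\varepsilon$ and then $c$ are small enough. We also arrange that $\rho\le\tau$. By Rouché's theorem, $\psi(\cdot,y)-w_i$ has as many zeros in $|s|<\tau$ as $P$ does, hence at most $q$.

Let $M_w$ be the monic polynomial with these zeros. Its coefficients are holomorphic in $w$, because the power sums of the zeros are contour integrals over $|s|=\tau$. Define the $f_k$ by the polynomial identity
$$\sum_{k=0}^{q-1}s^kf_k(w)=\frac1{2\pi\sqrt{-1}}\oint_{|\zeta|=\rho_0}\frac{Z(\zeta,y)^\alpha}{M_w(\zeta)}\cdot\frac{M_w(\zeta)-M_w(s)}{\zeta-s}\,d\zeta.$$
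On the contour, $|Z^\alpha|\le1$ and $|M_w|\ge(\rho_0/2)^q$. The coefficients of $M_w$ are bounded, so $|f_k|\le C$.

Finally, let $w=F(z)$ and $s=z_i$. Then $|s|<\tau$ and $\psi(s,y)=w_i$, so $M_w(s)=0$. By Cauchy's formula, the right side equals $Z(s,y)^\alpha=z^\alpha$. ∎

### C.2 A capacity estimate

Let $\Delta_r=\{z\in\mathbb C^n:\|z\|\le r\}$. For a compact subset $K$ of the open unit polydisc, let $d(K,\delta)$ be the least dimension of a subspace of $C(K)$ that is within uniform distance $\delta$ of every monomial. Define
$$\operatorname{cap}(K)=\limsup_{\delta\to0}\frac{n!\,d(K,\delta)}{(\log(1/\delta))^n}.$$
This quantity is monotone under inclusion.

**Lemma 5.**

*(a) For $0<r<1$, we have $\operatorname{cap}(\Delta_r)=(\log(1/r))^{-n}$.*

*(b) In the setting of Lemma 4, suppose $K$ and $F(K)$ lie in $\Delta_r$, where $r^\eta\le\rho/2$ and $0<\eta<1$. Then*
$$\operatorname{cap}(K)\le q(1-\eta)^{-n}\operatorname{cap}(F(K)).$$

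*Proof.* (a) For the upper bound, take the span of the monomials of degree at most $\log(1/\delta)/\log(1/r)$. Every other monomial is within $\delta$ of zero.

For the lower bound, let $L$ be a large integer and put $\delta=r^L/L$. The $\binom{L+n}{n}$ functions $z^\alpha/r^{|\alpha|}$ with $|\alpha|\le L$ are orthonormal on the torus $|z_1|=\dots=|z_n|=r$ with normalized measure. Each is within $L^2$ distance $1/L$ of any subspace admissible for $d(\Delta_r,\delta)$. Taking the trace of the orthogonal projection onto that subspace gives
$$d(\Delta_r,\delta)\ge(1-L^{-2})\binom{L+n}{n}.$$
Let $L\to\infty$.

(b) Let $\mathcal S\subset C(F(K))$ realize $d(F(K),\delta)$. Since $0\in\mathcal S$, every monomial satisfies
$$\operatorname{dist}(w^\beta,\mathcal S)\le\min(\delta,r^{|\beta|})\le\delta^{1-\eta}(\rho/2)^{|\beta|}.$$
The Taylor coefficient of $w^\beta$ in $f_k$ has modulus at most $C\rho^{-|\beta|}$. Summing over $\beta$ gives $\operatorname{dist}(f_k,\mathcal S)\le C2^n\delta^{1-\eta}$.

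By (5), the space $\sum_{k<q}z_i^k(\mathcal S\circ F)$ is then within $C\delta^{1-\eta}$ of every monomial on $K$. Therefore
$$d(K,C\delta^{1-\eta})\le q\,d(F(K),\delta).$$
Let $\delta\to0$. ∎

### C.3 Composing the steps

By (4), there is $\Lambda\ge1$ such that, for $X\in Q$, every step is holomorphic and satisfies $\|E'\|\le\Lambda\|E\|$ on a fixed neighborhood of $E=0$. Since $\|uz^T\|=\|u\|\|z\|$, we also have $\|F(z)\|\le\Lambda\|z\|$ for $u\in[\frac12,1]^n$ and small $z$. For large $T$, any $T$ or fewer steps starting from $\|E\|<20r_T$ thus stay in $\|E\|\le e^{-T}$. This shows that $\mathcal H$ is holomorphic and bounded by $1$.

Put $\sigma=T^{-2/c}$, with $c$ the exponent in Lemma 3. Let $Q_T$ be the compact set of $X\in Q$ for which some $u\in[\frac12,1]^n$ satisfies
$$\kappa_{\gamma_{t,i},i}(X,u)\ge\sigma\qquad\text{for all }t<T\text{ and all }i.$$
Lemma 3, a union bound and Fubini's theorem give $\operatorname{vol}(Q\setminus Q_T)\le C/T$.

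Fix $X\in Q_T$ and such a vector $u$. Let $K_\ell=\Delta_{r_T}$, and let $K_{t+1}$ be the image of $K_t$ under the map $F$ of step $t$. All these sets lie in $\Delta_{e^{-T}}$. Lemma 5(b) applies at each step with
$$\eta=\frac{\log(2/\rho)}T=O\Bigl(\frac{\log T}T\Bigr).$$
Hence $\operatorname{cap}(K_\ell)\le q^T(1-\eta)^{-nT}\operatorname{cap}(K_T)$.

Let $\epsilon=\max_{z\in K_T}\|z\|$, which is positive because $\operatorname{cap}(K_T)>0$. Lemma 5(a) and monotonicity give
$$\log\frac1\epsilon\le q^{T/n}(1-\eta)^{-T}\log\frac1{r_T}\le T^Cq^{T/n}.$$
Since $\frac12\le\|u\|\le1$, some $E=uz^T$ with $\|E\|\le r_T$ has $\|\mathcal H(E)\|\ge\epsilon/2$. Enlarging $C$ completes the proof. ∎

## D Proof of Theorem 2

The coefficients $c_k$ of $\varphi_D$ are the Lagrange weights for evaluation at $0$ from the nodes $k+2$, $k\in D$. Thus $\sum_kc_k=1$, and $\sum_kc_k(k+2)^j=0$ for $1\le j<|D|$. It follows that $1-a^2\varphi_D(a)$ vanishes to order at least $q-1$ at $a=1$.

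For a step on example $i$, put $a=e_i^TWX_i=1-E_{ii}$. Substituting (2) into (4) gives
$$E_i'=\bigl(1-a^2\varphi_D(a)\bigr)E_i,\qquad E_j'=E_j+a\varphi_D(a)E_{ij}E_i\quad(j\ne i). \tag{6}$$
Let $s_j=\|E_j\|$ and $S=\sum_js_j$. There is $C\ge1$, depending only on $D$, such that whenever $S\le1$,
$$s_i'\le Cs_i^q,\qquad s_j'\le(1+Cs_i)s_j\quad(j\ne i).$$

Take $\varepsilon_D=1/(e^3C)$, so that $S^{(0)}\le\varepsilon_D$. By induction,
$$S'\le S-s_i+Cs_iS\le S-s_i/2$$
at every step. Hence $\sum_ts_{i_t}^{(t)}\le2S^{(0)}$. Over any interval in which example $j$ is not used, $s_j$ therefore grows by a factor of at most $\exp(2CS^{(0)})\le e$.

Let $b_k$ be the value of $e^2Cs_j$ just after the $k$th use of example $j$, with $b_0$ its initial value. Then $b_0\le1/e$ and, since $q\ge2$,
$$b_{k+1}\le(eC)^2\Bigl(\frac{b_k}{eC}\Bigr)^q\le b_k^q.$$
So $s_j\le\exp(-q^k)$ from the $k$th use until the next one. This proves the error bound.

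Finally, $N(t)/t\to1/n$ for permutation epochs. The same holds almost surely under uniform sampling with replacement, by the strong law of large numbers. ∎

## E Proof of Theorem 3

For $\gamma=W^TW$, equation (4) becomes
$$E_j'=(1-\delta_{ij})E_j+E_i\,(E_{ij}+E_{ji}-E_i^TE_j). \tag{7}$$
A step thus erases column $i$ and adds a term to every column. Let $T_k$ be the time at which round $k$ ends, with $T_0=0$.

**Upper bound.** Allow complex $E^{(0)}$ with $\|E^{(0)}\|<20r$. Define $s_j$ and $S$ as in Appendix D, and put $A=2(n+2)S$. Initially $A\le1/3$. While $A\le1$, the norms of the terms added in one step sum to at most
$$s_i(S+ns_i+ns_iS)\le(n+2)Ss_i\le s_i/2.$$
Hence $S'\le S-s_i/2$. So $S$ is nonincreasing, and $\sum_{t\ge T_k}s_{i_t}^{(t)}\le2S^{(T_k)}$.

Every column is erased during a round. At the end of the round, each column is therefore a sum of terms added during that round. It follows that
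$$S^{(T_{k+1})}\le2(n+2)\bigl(S^{(T_k)}\bigr)^2,$$
that is, $A^{(T_{k+1})}\le(A^{(T_k)})^2$. Using the monotonicity of $S$, we obtain
$$\tfrac1n\|E^{(T_{k+1})}\|\le\|E^{(t)}\|\le\exp(-2^k)\qquad(T_k\le t\le T_{k+1}). \tag{8}$$

**Lower bound.** Let $\mathbf 1$ be the all-ones vector, and start from $E^{(0)}=r\mathbf 1\mathbf 1^T$. Then $E=\mathbf 1z^T$ at all times, and $n|z_i|\le1$ by the bound on $S$. By (7) and induction, $z$ stays positive and
$$z_j'=(1-\delta_{ij})z_j+z_i(z_i+z_j-nz_iz_j)\ge(1-\delta_{ij})z_j+z_i^2.$$
The last index $i$ of a round has not occurred earlier in that round, so $z_i$ has not decreased since the round began. After this last step, every coordinate is at least $z_i^2$. Hence $\min_jz_j^{(T_k)}\ge r^{2^k}$.

Apply Lemma 1(a) to the polynomial $E^{(0)}\mapsto E_{11}^{(T_k)}$, which is bounded by $1$ by (8). Take $L=2^k\log(1/r)$ and $\lambda=k$. The exceptional volumes are summable in $k$. By the Borel–Cantelli lemma, almost every real $E^{(0)}$ with $\|E^{(0)}\|\le r$ satisfies
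$$\|E^{(T_k)}\|\ge r^{k2^k}\qquad\text{for all large }k.$$
Together with (8), this proves the first claim.

Under uniform sampling with replacement, the round lengths are independent coupon collector times with mean $nH_n$. Hence $R(t)/t\to1/(nH_n)$ almost surely. The first claim and Fubini's theorem give the order $2^{1/H_n}$. ∎
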